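# Nested Exponential Weights and the Power of Rounds in Refereed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a refereed game, two unbounded players argue for opposite answers before a polynomial-time referee who questions each of them privately. One round of questions captures PSPACE and polynomially many rounds capture EXP, whether the referee is classical or quantum. The power of any constant number of rounds greater than one has remained open. We show that it is exactly PSPACE in both models. More generally, for every $k(n)\ge2$, classical and quantum games with $k$ rounds decide precisely the languages accepted by alternating machines in polynomial space and time $n^{O(k)}$. The upper bound shares its level-by-level structure with the nested exponential weights method for bandits with similar alternatives. A strategy is selected one move at a time, and each move has its own exponential weights learner running on its own clock. The number of iterations per move is then logarithmic in the size of the game.

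## 1. Introduction

Suppose that Alice chooses between two actions in a zero-sum game against Bob. Exponential weights approximates the value to accuracy $\varepsilon$ in $O(1/\varepsilon^2)$ iterations. Now show her one of $m$ signals before she acts. She has $2^m$ pure strategies, and the same analysis calls for $O(m/\varepsilon^2)$ iterations, even if the signal is irrelevant. The loss comes from treating near-copies of a strategy as unrelated alternatives. When the law of the signal is fixed, it can be avoided by running one learner per signal on conditional payoffs.

Next, let an earlier move of Bob determine which signal Alice sees. He can present a new signal at every iteration, so any online learner for Alice may need $\Omega(m)$ iterations before its average regret becomes small. If signals are strings of polynomial length, this is exponentially many sequential steps.

This difficulty separates one-round from two-round *refereed games*. Feige and Kilian [7] proved that one round characterizes PSPACE and that polynomially many rounds characterize EXP, the latter upper bound being due to Koller and Megiddo [16]. The quantum counterparts were proved by Gutoski and Wu [10] and by Gutoski and Watrous [9], respectively. The case of a larger constant number of rounds has been open since [7]; see also [10]. To our knowledge, no upper bound better than EXP was known even for two rounds with a classical referee.

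**Our contributions.** We determine the power of both models for every number of rounds. Constant-round games, classical or quantum, capture exactly PSPACE. In general, $k$ rounds correspond to alternating time $n^{O(k)}$ in polynomial space. It follows that a quantum referee has no advantage at any round count, and that the number of rounds can be reduced by any constant factor.

Our method shares its level-by-level structure with the nested exponential weights algorithm of Martin, Mertikopoulos, Rahier and Zenati [17]. To keep similar alternatives from slowing down a learner, they select an alternative attribute by attribute and pass scores from finer levels back to coarser ones. Their regularizer weights the conditional entropy within each class by the probability of that class. Its range therefore depends on the number of choices within a class, and not on the number of classes.

In this analogy, the attributes of a strategy are its successive moves. Class probabilities now depend on the opponent, as in the example above. We handle this by holding the earlier moves of *both* players fixed while a later level runs to completion. For quantum games, the scores passed between levels become operators, and we keep their norms bounded independently of the depth of the recursion. We do not need the bandit estimator of [17].

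**Related work.** Matrix exponential weights [1] underlies the PSPACE bounds for one-turn quantum games [14] and quantum interactive proofs [13]. The closest result to ours is that of Gutoski and Wu [10]. It allows several rounds, provided that all interaction with one player ends before interaction with the other begins. We borrow their method of penalizing a violated marginal constraint and repairing it by Uhlmann's theorem. Our recursion allows the moves to be interleaved.

For classical games, learning at individual information sets is the basis of counterfactual regret minimization [21], and entropies on game trees appear in [12]. The general iteration bounds for these methods grow polynomially with the size of the tree. Re-solving the remainder of a game inside each iteration, and returning best-response values, is the decomposition of Burch, Johanson and Bowling [3]. Recursive formulas for the value are classical [18]. What matters here is to decompose after every move, so that each learner faces fixed class probabilities. Other recent uses of nested regularizers concern bandit feedback [6].

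The protocols matching our upper bound are essentially known. Building on [7], Kol and Raz [15] gave $r$-round protocols for circuits of size $s$ and depth $D$ with communication $D^{1/r}\operatorname{polylog}s$. We include a short proof of the version we need. The new part of our characterization is the upper bound.

## 2. The model

### 2.1. Refereed games and complexity classes

On an input of length $n\ge2$, a probabilistic polynomial-time referee interacts with Alice and Bob. In each *round*, the referee sends a private question to each player and receives a private answer. At the end, the referee names a winner. The players are computationally unbounded, may randomize, and remember everything they have seen.

A language belongs to $\mathsf{RG}[k]$ if it has a $k(n)$-round referee with the following properties:

1. On inputs in the language, Alice has a strategy that wins with probability at least $2/3$ against every strategy of Bob.
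2. On all other inputs, Bob has such a strategy against Alice.

The class $\mathsf{QRG}[k]$ is defined in the same way with quantum messages and private quantum memories. The referee is then a polynomial-time uniform circuit of Hadamard, phase and Toffoli gates, and the players share no initial entanglement. A quantum referee can measure every message, so $\mathsf{RG}[k]\subseteq\mathsf{QRG}[k]$. Throughout, $k$ is polynomially bounded and computable in time polynomial in $n$.

Let $\mathsf{Alt}[k]$ be the class of languages accepted by alternating Turing machines that run simultaneously in space $n^{O(1)}$ and time $n^{O(k(n))}$. For constant $k$ this is alternating polynomial time, which equals PSPACE [5].

*Remark 1.* Much of the literature counts turns rather than rounds. The classes written $\mathsf{RG}(2)$ and $\mathsf{QRG}(2)$ there are our $\mathsf{RG}[1]$ and $\mathsf{QRG}[1]$.

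### 2.2. Classical layered games

A *layered game* has $L$ moves, each assigned in advance to one player. Nature first draws $\omega$ from a finite set. Move $\ell$ selects an action $a_\ell$ from a set of size $m_\ell\ge2$. The histories $(\omega,a_1,\dots,a_{\ell-1})$ are partitioned into *information sets*, and the mover sees only which set has been reached. Alice maximizes, and Bob minimizes, a payoff $u(\omega,a_1,\dots,a_L)\in[0,1]$.

We assume perfect recall: a player's information set determines that player's earlier information sets and actions. A classical $k$-round referee defines such a game with $L=2k$.

A *continuation* from move $\ell$ is a possibly randomized strategy for a player's remaining moves. If the history before move $\ell$ has law $\pi$, let $u_\pi(\sigma,\tau)$ be the expected payoff of the continuations $\sigma,\tau$, and put

$$\operatorname{Gap}_\pi(\sigma,\tau)=\max_{\sigma'}u_\pi(\sigma',\tau)-\min_{\tau'}u_\pi(\sigma,\tau').$$

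### 2.3. Sequence of events in a quantum game

All spaces are finite-dimensional, and we omit identity factors when they are clear. We write $\langle Y\rangle_\psi=\psi^*Y\psi$, and we denote the operator and trace norms by $\|\cdot\|$ and $\|\cdot\|_1$.

The referee's space is $\mathcal V=\mathcal M\otimes\mathcal W$, of dimension $d\ge2$. Here $\mathcal M$ carries messages and $\mathcal W$ is private. An *$L$-move quantum game* proceeds as follows:

1. The referee prepares a unit vector $\psi_{\rm in}\in\mathcal V$. The players' memories are initially one-dimensional.
2. At move $\ell$, the designated player applies a channel to $\mathcal M$ and their own memory, whose dimension may change. The referee then applies a unitary $R_\ell$ to $\mathcal V$.
3. The referee measures a projection $\Pi$ on $\mathcal V$. Alice wins on outcome $\Pi$.

Every $k$-round quantum referee has this form with $L=2k$ and $d=2^{\operatorname{poly}(n)}$. It keeps all discarded qubits in $\mathcal W$ and swaps the two questions of a round into $\mathcal M$ one after the other.

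Suppose that the memories just before move $\ell$ are $\mathcal A$ and $\mathcal B$. A continuation is now the sequence of channels for a player's remaining moves. Continuations $\sigma,\tau$ determine an operator $0\preceq E_\ell(\sigma,\tau)\preceq I$ on $\mathcal A\otimes\mathcal V\otimes\mathcal B$ whose expectation is Alice's winning probability. If $\Phi_\ell$ is the channel used at move $\ell$, then

$$E_{L+1}=\Pi,\qquad E_\ell=\Phi_\ell^*\big(R_\ell^*E_{\ell+1}R_\ell\big).\tag{1}$$

A player can mix continuations by drawing an index privately and storing it. The operator $E_\ell$ is affine under such mixing.

## 3. The nested algorithm

We describe the classical method first, since it displays the recursion most simply. The two subsections after it supply the ingredients of the quantum method.

### 3.1. Nested logit play

The procedure at level $\ell$ receives a law $\pi$ on histories and returns a pair of continuations. At level $L+1$ both are empty. Suppose that Alice makes move $\ell$; for Bob, replace $u$ by $1-u$. For $t=1,\dots,T_\ell$:

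1. At each information set $S$, use the rule
$$x_t(a\mid S)\propto\exp\Big(\eta_\ell\sum_{s<t}g_s(S,a)\Big).\tag{2}$$
2. Extend $\pi$ by $x_t$ to a law $\pi_t$. Call level $\ell+1$ afresh on $\pi_t$, obtaining $(\sigma_t,\tau_t)$.
3. Let $g_t(S,a)\in[0,1]$ be Alice's best payoff against $\tau_t$ when the history is drawn from $\pi(\cdot\mid S)$ and she plays $a$. If $\pi(S)=0$, set $g_t(S,a)=0$.

Alice's output $\bar\sigma$ draws $t$ uniformly, plays $x_t$, and continues with $\sigma_t$. Bob's output $\bar\tau$ is the uniform mixture of the $\tau_t$.

Rule (2) is the logit rule for the regularizer $\sum_S\pi(S)\sum_a x(a\mid S)\log x(a\mid S)$, which is one tier of the nested entropy of [17]. Its range is $\log m_\ell$, however many information sets there are.

**Proposition 1.** *Let $T_\ell=\lceil L^2\log m_\ell/(2\varepsilon^2)\rceil$ and $\eta_\ell=\sqrt{8\log m_\ell/T_\ell}$. Then level 1 returns strategies with gap at most $\varepsilon$, using at most $L\prod_\ell T_\ell$ best-response computations.*

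The proof is in Appendix A.

### 3.2. Operator scores

A quantum game has no information sets on which to condition. We replace the scores $g_t$ by the following objects.

An operator $Y\succeq0$ on $\mathcal V\otimes\mathcal B$ is a *cap for Alice at level $\ell$* if Bob has a continuation $\tau$, starting from memory $\mathcal B$, such that

$$E_\ell(\sigma,\tau)\preceq I_{\mathcal A}\otimes Y\qquad\text{for every space }\mathcal A\text{ and every continuation }\sigma.$$

Symmetrically, $X\succeq0$ on $\mathcal A\otimes\mathcal V$ is a *cap for Bob* if Alice has a continuation $\sigma$ with $I-E_\ell(\sigma,\tau)\preceq X\otimes I_{\mathcal B}$ for all $\mathcal B$ and $\tau$.

The definition does not refer to a state. A cap computed at one state is therefore valid at every other, which is what allows it to serve as a score. For $0<\delta\le1$, define

$$f_\delta(y)=\frac{(1+\delta)y}{1+\delta y}.$$

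**Proposition 2.** *The following statements hold, as do their counterparts with the players exchanged.*

- *(a) An average of caps for Alice, at the same level and on the same space, is a cap for Alice.*
- *(b) If $Y$ is a cap for Alice, so is $f_\delta(Y)$. Moreover, $f_\delta(Y)\preceq(1+\delta)Y$ and $\|f_\delta(Y)\|\le2/\delta$.*
- *(c) Suppose that Alice makes move $\ell$, and let $U:\mathcal A\otimes\mathcal M\to\mathcal A'\otimes\mathcal M$ be an isometry. If $X'$ on $\mathcal A'\otimes\mathcal V$ is a cap for Bob at level $\ell+1$, then $U^*R_\ell^*X'R_\ell U$ is a cap for Bob at level $\ell$.*
- *(d) Suppose that Alice makes move $\ell$, and let $Y'$ be a cap for Alice at level $\ell+1$. If $R_\ell^*Y'R_\ell\preceq I_{\mathcal M}\otimes Z$, then $I_{\mathcal M}\otimes Z$ is a cap for Alice at level $\ell$.*

### 3.3. Turning a proposed state into a move

At Alice's move, let $\mathcal C=\mathcal W\otimes\mathcal B$. She cannot change the marginal $\rho$ of the state on $\mathcal C$. This marginal plays the role of the fixed probabilities $\pi(S)$. Exponential weights may propose a state with another marginal, so we penalize the discrepancy and play a nearby legal move.

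For $\gamma>0$ and an operator $C:\mathcal E\to\mathcal F$, define

$$\operatorname{sg}_\gamma(C)=C(C^*C+\gamma^2I)^{-1/2},\qquad
\operatorname{iso}_\gamma(C)=\begin{pmatrix}C\\ \gamma I\end{pmatrix}(C^*C+\gamma^2I)^{-1/2}.$$

The second operator is an isometry from $\mathcal E$ to $\mathcal F\oplus\mathcal E$. The smoothing by $\gamma$ serves only to control rounding errors. For $\psi\in\mathcal E\otimes\mathcal C$, let $[\psi]$ be its coefficient matrix, with columns indexed by a basis of $\mathcal C$.

**Proposition 3.** *Let $\psi\in\mathcal E\otimes\mathcal C$ and $\phi\in\mathcal F\otimes\mathcal C$ be unit vectors with marginals $\rho$ and $\rho'$ on $\mathcal C$. Put $U=\operatorname{iso}_\gamma([\phi][\psi]^*)$, and regard $\phi$ as a vector in $(\mathcal F\oplus\mathcal E)\otimes\mathcal C$. Then*

$$\|U\psi-\phi\|^2\le\operatorname{tr}\big[\operatorname{sg}_\gamma(\rho'-\rho)(\rho'-\rho)\big]+3\gamma\dim\mathcal C.$$

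Propositions 2 and 3 are proved in Appendix B.

### 3.4. The algorithm for quantum games

Given $\varepsilon\in(0,1]$, set

$$\delta=\frac{\varepsilon}{8L},\qquad \Lambda=\frac4{\delta^2},\qquad N=(d+1)^{L+1},$$

$$\gamma=\frac{\delta}{3\Lambda N},\qquad \eta=\frac{\delta}{8\Lambda^2},\qquad T=\lceil256\delta^{-6}\rceil\,\lceil\log_2N\rceil.$$

We state the procedure for a move of Alice. For a move of Bob, exchange $\mathcal A$ with $\mathcal B$ and $X$ with $Y$ in steps 2–5.

---

**Algorithm 1:** $\mathrm{Nest}(\ell,\psi)$

**Input:** a level $\ell$ and a unit vector $\psi\in\mathcal A\otimes\mathcal V\otimes\mathcal B$.

**Output:** a pair $(X,Y)$ of caps, for Bob and Alice respectively.

1. If $\ell=L+1$, return $(I-\Pi,\Pi)$.
2. Let $\rho$ be the marginal of $\psi$ on $\mathcal C=\mathcal W\otimes\mathcal B$. Let $\mathcal A'$ be a copy of $\mathcal M\otimes\mathcal C$. Set $H_1=0$ on $\mathcal M\otimes\mathcal C$.
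3. For $t=1,\dots,T$:
   - *Propose.* Set $\xi_t=e^{H_t}/\operatorname{tr}e^{H_t}$ and $\rho_t=\operatorname{tr}_{\mathcal M}\xi_t$. Form the purification $\phi_t=\sum_i e_i\otimes\xi_t^{1/2}e_i\in\mathcal A'\otimes\mathcal M\otimes\mathcal C$.
   - *Move.* Set $U_t=\operatorname{iso}_\gamma([\phi_t][\psi]^*)$ and $\psi_t=U_t\psi$. Alice's new memory is $\mathcal A'\oplus\mathcal A$.
   - *Recurse.* Obtain $(X',Y')=\mathrm{Nest}(\ell+1,R_\ell\psi_t)$. Set $X_t=U_t^*R_\ell^*X'R_\ell U_t$ and $Y_t=R_\ell^*Y'R_\ell$.
   - *Update.* Set $Z_t=\Lambda\operatorname{sg}_\gamma(\rho_t-\rho)$ and $H_{t+1}=H_t+\eta(Y_t-I_{\mathcal M}\otimes Z_t)$.
4. Set $\lambda=(\eta T)^{-1}\log\operatorname{tr}e^{H_{T+1}}$ and $\widetilde Y=I_{\mathcal M}\otimes\big(\lambda I+T^{-1}\sum_tZ_t\big)$.
5. Return $X=T^{-1}\sum_tX_t$ and $Y=f_\delta(\widetilde Y)$.

---

The number $\lambda$ is the matrix form of the soft maximum by which nested logit choice passes scores to a parent class.

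## 4. Analysis and results

Our first result is the guarantee for Algorithm 1. A *matrix operation* means a sum, product, adjoint, tensor product, partial trace, rearrangement of entries, exponential, inverse square root, or scalar logarithm.

**Theorem 1.** *Let $(X,Y)=\mathrm{Nest}(1,\psi_{\rm in})$ and $v=\langle Y\rangle_{\psi_{\rm in}}$. Bob has a strategy that holds Alice's winning probability to at most $v$, and Alice has a strategy that wins with probability at least $v-\varepsilon$. The computation uses $O(T^L)$ matrix operations in dimension $d^{O(L)}$, where*

$$T=O(L^7\varepsilon^{-6}\log d).$$

The dimension enters the number of operations only through its logarithm, and each operation can be parallelized. This leads to our main result.

**Theorem 2.** *For every polynomially bounded, polynomial-time computable $k(n)\ge2$,*

$$\mathsf{QRG}[k]=\mathsf{RG}[k]=\mathsf{Alt}[k].$$

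*In particular, $\mathsf{QRG}[k]=\mathsf{RG}[k]=\mathsf{PSPACE}$ for every constant $k\ge2$.*

Together with $\mathsf{RG}[1]=\mathsf{PSPACE}$ [7], this shows that any constant-round quantum game can be replaced by a one-round classical game for the same language. Since $\mathsf{Alt}[ck]=\mathsf{Alt}[k]$, we also have $\mathsf{QRG}[ck]=\mathsf{RG}[k]$ for every positive integer constant $c$.

The theorem also limits how short a game for EXP can be. Alternating time is contained in deterministic space [5], so $\mathsf{QRG}[k]\subseteq\mathsf{DSPACE}(n^{O(k)})$. Polylogarithmically many rounds therefore cannot capture EXP unless EXP is contained in quasipolynomial space. In the other direction, a version of our algorithm with parallel time polynomial in $L$ and $\log d$ would give $\mathsf{PSPACE}=\mathsf{EXP}$.

Our results do not characterize one-turn games, in which the referee asks no questions.

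**Proof outline.** We show by backward induction that $\mathrm{Nest}(\ell,\psi)$ returns caps satisfying

$$\|X\|,\|Y\|\le2/\delta,\qquad \langle X\rangle_\psi+\langle Y\rangle_\psi\le e^{4\delta(L+1-\ell)}.\tag{3}$$

Because the winning probabilities sum to one, both caps are then nearly tight at $\psi$. In the inductive step, exponential weights bounds $\lambda$ by the average penalized score of the proposed states. Proposition 3 shows that the penalty pays for replacing these states by legal moves, and $f_\delta$ restores the norm bound. The details are in Appendix C.

Appendix D implements the algorithm by Boolean circuits of size $2^{\operatorname{poly}(n)}$ and depth $n^{O(k)}$, which an alternating machine can evaluate. It then gives the protocol for the reverse inclusion.

## Appendix A. The classical recursion

*Proof of Proposition 1.* We prove that, for every $\pi$, level $\ell$ returns continuations with gap at most $(L+1-\ell)\varepsilon/L$. This is immediate at level $L+1$. By symmetry, suppose that Alice makes move $\ell$, and write $\operatorname{avg}$ for the average over $t\le T_\ell$.

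With the stated learning rate and gains in $[0,1]$, exponential weights has regret at most $\sqrt{T_\ell\log m_\ell/2}$ [4, Theorem 2.2]. Thus, for every $S$,

$$\max_a\operatorname{avg}g_t(S,a)\le\operatorname{avg}\sum_a x_t(a\mid S)g_t(S,a)+\varepsilon/L.\tag{A.1}$$

By perfect recall, distinct pairs $(S,a)$ lead to disjoint families of Alice's later information sets. She can therefore optimize after each pair separately, which gives

$$\sum_{S,a}\pi(S)x_t(a\mid S)g_t(S,a)=\max_\sigma u_{\pi_t}(\sigma,\tau_t).\tag{A.2}$$

A maximum of averages is at most the average of the maxima. Since $\pi$ does not depend on $t$, (A.1) and (A.2) yield

$$\max_\sigma u_\pi(\sigma,\bar\tau)\le\sum_S\pi(S)\max_a\operatorname{avg}g_t(S,a)\le\operatorname{avg}\max_\sigma u_{\pi_t}(\sigma,\tau_t)+\varepsilon/L.$$

Also,

$$\min_\tau u_\pi(\bar\sigma,\tau)=\min_\tau\operatorname{avg}u_{\pi_t}(\sigma_t,\tau)\ge\operatorname{avg}\min_\tau u_{\pi_t}(\sigma_t,\tau).$$

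Subtracting gives $\operatorname{Gap}_\pi(\bar\sigma,\bar\tau)\le\operatorname{avg}\operatorname{Gap}_{\pi_t}(\sigma_t,\tau_t)+\varepsilon/L$, which completes the induction.

Level $\ell$ performs $T_1\cdots T_\ell$ iterations in total. In each, a single backward induction against $\tau_t$ computes all the scores $g_t(S,a)$. ∎

## Appendix B. Auxiliary results

*Proof of Proposition 2.*

(a) Bob mixes the continuations that witness the given caps.

(b) We have

$$f_\delta(Y)=\frac{1+\delta}{\delta}\big(I-(I+\delta Y)^{-1}\big).$$

Inversion reverses the order of positive definite operators, so $f_\delta$ is operator monotone on $[0,\infty)$. Moreover, $f_\delta(y)\ge y$ on $[0,1]$. Hence $0\preceq E\preceq I$ and $E\preceq I\otimes Y$ imply

$$E\preceq f_\delta(E)\preceq I\otimes f_\delta(Y).$$

The continuation witnessing $Y$ thus also witnesses $f_\delta(Y)$. The two bounds follow from $f_\delta(y)\le\min\{(1+\delta)y,\,2/\delta\}$.

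(c) Alice applies $U$ and then follows the continuation witnessing $X'$. By (1) and $U^*U=I$, against every continuation of Bob,

$$I-E_\ell=U^*R_\ell^*(I-E_{\ell+1})R_\ell U\preceq U^*R_\ell^*X'R_\ell U.$$

(d) Bob follows the continuation witnessing $Y'$. Let $\Phi$ be any channel used by Alice at move $\ell$, with output memory $\mathcal A'$. Whatever she does afterwards,

$$R_\ell^*E_{\ell+1}R_\ell\preceq I_{\mathcal A'\otimes\mathcal M}\otimes Z.$$

The map $\Phi^*$ is completely positive and unital, and it does not act on the space of $Z$. Applying it gives $E_\ell\preceq I_{\mathcal A\otimes\mathcal M}\otimes Z$. ∎

*Proof of Proposition 3.* If $C$ has nonzero singular values $s_i$, then

$$\operatorname{tr}\big[C^*\operatorname{sg}_\gamma(C)\big]=\sum_i\frac{s_i^2}{\sqrt{s_i^2+\gamma^2}}\ge\|C\|_1-\gamma\operatorname{rank}C,\tag{B.1}$$

because $s^2/\sqrt{s^2+\gamma^2}\ge s^2/(s+\gamma)\ge s-\gamma$.

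Take $C=[\phi][\psi]^*$, whose rank is at most $\dim\mathcal C$. We have $[\psi]^*[\psi]=\rho^{\mathsf T}$, and likewise for $\phi$. Polar decomposition therefore gives $\|C\|_1=\|\sqrt{\rho'}\sqrt\rho\|_1$. The Fuchs–van de Graaf inequality [8] states that this is at least $1-\frac12\|\rho'-\rho\|_1$.

Both $U\psi$ and $\phi$ are unit vectors, and $\phi^*U\psi=\operatorname{tr}[C^*\operatorname{sg}_\gamma(C)]$. By (B.1),

$$\|U\psi-\phi\|^2\le\|\rho'-\rho\|_1+2\gamma\dim\mathcal C.$$

Applying (B.1) to the Hermitian operator $\rho'-\rho$ finishes the proof. ∎

We also need the standard bound for matrix exponential weights.

**Lemma B.1.** *In Algorithm 1, put $G_t=Y_t-I_{\mathcal M}\otimes Z_t$. If $\|G_t\|\le2\Lambda$ for all $t$ and $\dim(\mathcal M\otimes\mathcal C)\le N$, then*

$$\lambda\le\frac1T\sum_t\operatorname{tr}(\xi_tG_t)+\delta.$$

*Proof.* The Golden–Thompson inequality states that $\operatorname{tr}e^{H+G}\le\operatorname{tr}(e^He^G)$ for Hermitian $H,G$. Since $\eta\|G_t\|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, it gives

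$$\operatorname{tr}e^{H_{t+1}}\le\big(1+\eta\operatorname{tr}(\xi_tG_t)+4\eta^2\Lambda^2\big)\operatorname{tr}e^{H_t}.$$

Taking logarithms and summing, we obtain

$$\lambda\le\frac1T\sum_t\operatorname{tr}(\xi_tG_t)+4\eta\Lambda^2+\frac{\log N}{\eta T}.$$

Each of the last two terms is at most $\delta/2$. ∎

## Appendix C. Analysis of the algorithm

*Proof of Theorem 1.*

**Step 1: Dimensions and cost.** A move of Alice changes her memory dimension to $d\dim\mathcal B+\dim\mathcal A$, and similarly for Bob. The larger memory dimension thus grows by a factor of at most $d+1$ per move. In particular, $\mathcal A\otimes\mathcal V$ and $\mathcal V\otimes\mathcal B$ always have dimension at most $N$. Each nonterminal call makes $T$ recursive calls and performs $O(T)$ other operations, so the total is $O(T^L)$.

**Step 2: The outputs are bounded caps.** At level $L+1$, the outputs are caps and (3) holds. Assume both facts at level $\ell+1$, for all memory spaces and unit vectors. By symmetry, let Alice make move $\ell$. A bar will denote the average over $t$.

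By Proposition 2(c) and (a), $X=\bar X$ is a cap for Bob. Conjugating by an isometry and averaging do not increase norms, so $\|X\|\le2/\delta$.

The largest eigenvalue of $H_{T+1}$ is at most $\log\operatorname{tr}e^{H_{T+1}}$. Therefore

$$\bar Y-I_{\mathcal M}\otimes\bar Z=\frac{H_{T+1}}{\eta T}\preceq\lambda I,$$

that is, $0\preceq\bar Y\preceq\widetilde Y$. Bob's memory space is the same in all $T$ recursive calls, so the average of the returned operators $Y'$ is a cap by Proposition 2(a). By (d), $\widetilde Y$ is a cap for Alice at level $\ell$. By (b), so is $Y$, and $\|Y\|\le2/\delta$.

**Step 3: The caps are nearly tight.** Put $\beta=e^{4\delta(L-\ell)}\ge1$. The induction hypothesis gives

$$\langle X_t\rangle_\psi+\langle Y_t\rangle_{\psi_t}\le\beta,\qquad 0\preceq Y_t\preceq(2/\delta)I.\tag{C.1}$$

Apply $\|p+q\|^2\le(1+\delta)\|p\|^2+(1+1/\delta)\|q\|^2$ with $p=Y_t^{1/2}\psi_t$ and $q=Y_t^{1/2}(\phi_t-\psi_t)$. Using $(1+1/\delta)(2/\delta)\le\Lambda$ and then Proposition 3, we get

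$$\begin{aligned}\operatorname{tr}(\xi_tY_t)=\langle Y_t\rangle_{\phi_t}
&\le(1+\delta)\langle Y_t\rangle_{\psi_t}+\Lambda\|\phi_t-\psi_t\|^2\\
&\le(1+\delta)\langle Y_t\rangle_{\psi_t}+\operatorname{tr}\big[Z_t(\rho_t-\rho)\big]+\delta.\end{aligned}\tag{C.2}$$

Both $Y_t$ and $Z_t$ have norm at most $\Lambda$, so Lemma B.1 applies. Combined with (C.2), it yields

$$\begin{aligned}\langle\widetilde Y\rangle_\psi=\lambda+\operatorname{tr}(\rho\bar Z)
&\le\delta+\frac1T\sum_t\Big(\operatorname{tr}(\xi_tY_t)-\operatorname{tr}\big[Z_t(\rho_t-\rho)\big]\Big)\\
&\le2\delta+\frac{1+\delta}{T}\sum_t\langle Y_t\rangle_{\psi_t}.\end{aligned}$$

Now use $Y\preceq(1+\delta)\widetilde Y$, the positivity of $X_t$, and (C.1):

$$\langle X\rangle_\psi+\langle Y\rangle_\psi\le(1+\delta)\big(2\delta+(1+\delta)\beta\big)\le(1+\delta)(1+3\delta)\beta\le e^{4\delta}\beta.$$

This proves (3) at level $\ell$.

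**Step 4: The root.** At level 1, the sum in (3) is at most $e^{\varepsilon/2}\le1+\varepsilon$. The strategy witnessing $Y$ holds Alice to at most $v$. The strategy witnessing $X$ guarantees her at least $1-\langle X\rangle_{\psi_{\rm in}}\ge v-\varepsilon$. ∎

## Appendix D. The characterization of $k$-round games

Since $\mathsf{RG}[k]\subseteq\mathsf{QRG}[k]$, Theorem 2 follows from the next two propositions.

**Proposition D.1.** $\mathsf{QRG}[k]\subseteq\mathsf{Alt}[k]$.

*Proof.* Run Algorithm 1 with $L=2k$ and $\varepsilon=1/10$. By Theorem 1, $v\ge2/3$ on inputs in the language and $v\le1/3+1/10$ otherwise. It suffices to compute $v$ to within $1/100$.

**Step 1: Sizes in the exact run.** Include in the computation the products of gates that form the matrices $R_\ell$ and the vector $\psi_{\rm in}$. The result is a straight-line program of $J=n^{O(k)}\le2^{\operatorname{poly}(n)}$ matrix operations, whose instructions can be generated in polynomial space.

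We have $\|H_t\|\le2\Lambda\eta T=\operatorname{poly}(n)$, and we compute $\xi_t^{1/2}$ as $e^{H_t/2}(\operatorname{tr}e^{H_t})^{-1/2}$. Apart from the constant $2$ in the Hadamard gate, inverse square roots and logarithms are applied only to $\operatorname{tr}e^{H_t}$, to operators $C^*C+\gamma^2I$, and to $I+\delta\widetilde Y$.

Hence there is $K=2^{\operatorname{poly}(n)}$, with $2K$ a power of four, such that:

- all dimensions and norms are at most $K$;
- all arguments of exponentials have norm at most $\log K$;
- all arguments of inverse square roots and logarithms have spectrum in $[1/K,K]$.

**Step 2: Precision.** Evaluate the exponential by its Taylor series, and use

$$P^{-1/2}=(2K)^{-1/2}\sum_{r\ge0}\binom{2r}{r}4^{-r}\Big(I-\frac P{2K}\Big)^r,\qquad
\log p=\log(2K)-\sum_{r\ge1}\frac1r\Big(1-\frac p{2K}\Big)^r.$$

The constant $\log(2K)$ is obtained from the last series at $p=1$.

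Any matrix $P$ within distance $1/(2K)$ of an exact argument of these two series satisfies $\|I-P/(2K)\|\le1-1/(4K^2)$, whether or not it is Hermitian. Termwise estimates then show that, within this distance of its exact arguments, every operation is $K^c$-Lipschitz for an absolute constant $c$. They also show that $bK^{O(1)}$ terms of each series give error $2^{-b}$.

Perform every operation to accuracy $2^{-b}$ and round to dyadic entries. Let $e_j$ be the largest error after $j$ operations. As long as $e_j\le1/(2K)$, we have $e_{j+1}\le K^ce_j+2^{-b}$. A choice $b=O(J\log K)=2^{\operatorname{poly}(n)}$ therefore keeps all errors below $1/(100K)$.

**Step 3: Circuits.** Iterated sums and products of integer matrices, and integer division, have logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth [2, 11]. Each rounded operation above reduces to these tasks on inputs of length $2^{\operatorname{poly}(n)}$. It thus has circuits of size $2^{\operatorname{poly}(n)}$ and depth $\operatorname{poly}(n)$. Composing them gives a fan-in-two circuit of size $2^{\operatorname{poly}(n)}$ and depth $n^{O(k)}$, with wiring computable in polynomial space.

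**Step 4: Alternation.** We evaluate this circuit in the usual way [19]. The machine stores a gate name and a claimed value, starting at the output. It existentially guesses the gate's type and the names and values of its inputs, and checks that they give the claimed value. It then universally chooses either to verify the guessed wiring or to continue at one of the inputs. Input gates are checked directly.

Verifying the wiring takes alternating polynomial time [5]. The machine therefore uses polynomial space and time $n^{O(k)}$. ∎

The next argument follows the approach of [7, 15] and uses Shen's degree reduction [20].

**Proposition D.2.** *If $k(n)\ge2$, then $\mathsf{Alt}[k]\subseteq\mathsf{RG}[k]$.*

*Proof.* With polynomial overhead, we may assume that the alternating machine has one tape and that every configuration has two successors. Halting configurations are their own successors. Let $D_0=n^{O(k)}$ bound its running time.

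**Step 1: A sequence of polynomials.** Encode configurations cell by cell in $s=\operatorname{poly}(n)$ bits. Each bit of either successor depends on $O(1)$ bits. Over a prime field $\mathbb F$, the two successor maps therefore extend to constant-degree maps $\nu_0,\nu_1:\mathbb F^s\to\mathbb F^s$. The predicates "accepting" and "universal" extend to efficiently computable polynomials $\mathrm{acc}$ and $\mathrm{uni}$ of degree $O(s)$.

Starting from $P_0=\mathrm{acc}$, repeat the following block of $s+1$ transformations $D_0$ times. First replace the current polynomial $P$ by

$$\mathrm{uni}\cdot p_0p_1+(1-\mathrm{uni})(p_0+p_1-p_0p_1),\qquad p_b=P\circ\nu_b.$$

Then, for $j=1,\dots,s$, replace $P$ by $(1-z_j)P|_{z_j=0}+z_jP|_{z_j=1}$. These last steps preserve Boolean values, do not increase the degree, and end with a multilinear polynomial.

We obtain $P_0,\dots,P_D$, where $D=(s+1)D_0$, with three properties:

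- All degrees are at most some $\Delta=O(s)$.
- The value $P_{i+1}(z)$ is computable in polynomial time from the values of $P_i$ at two efficiently computable points.
- At the initial configuration $u_0$, the value $P_D(u_0)$ is $1$ if the machine accepts and $0$ otherwise.

Since $k\ge2$, there is $m=\operatorname{poly}(n)$ with $m^{k-1}\ge D$. Choose $q=|\mathbb F|$ polynomially bounded with $q\ge10\Delta(km+3)$.

**Step 2: The search rounds.** The referee maintains indices $i<j$, a point $z$, and two different claims for $P_j(z)$, namely $\alpha$ from Alice and $\beta$ from Bob. Initially, $(i,j,z,\alpha,\beta)=(0,D,u_0,1,0)$.

In each of the first $k-1$ rounds, the referee chooses at most $m-1$ interior indices that cut $[i,j]$ into pieces of length at most $\lceil(j-i)/m\rceil$. For each chosen index $r$, it draws $a_r,v_r^A,v_r^B\in\mathbb F^s$ and $\theta_r^A,\theta_r^B\in\mathbb F$, independently and uniformly. It sends Alice the index $r$ and the two coefficient vectors of the line

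$$c_r^A(t)=a_r+(t-\theta_r^A)v_r^A,$$

and does the same for Bob with $c_r^B$. The players return polynomials $p_r^A,p_r^B$ of degree at most $\Delta$. An honest player returns the restriction of $P_r$ to their line.

Call $r$ *disputed* if $p_r^A(\theta_r^A)\ne p_r^B(\theta_r^B)$. If some chosen index is disputed, the first such index becomes $j$, the point $a_j$ becomes $z$, and the two values become $\alpha,\beta$. In either case, the largest chosen index below the resulting $j$ becomes $i$, if there is one. After these rounds, $j=i+1$.

**Step 3: The last round.** If $i=0$, the referee computes $P_1(z)$ and declares Alice the winner exactly when it equals $\alpha$.

Otherwise, let $z_0,z_1$ be the points at which $P_i$ determines $P_j(z)$. The referee draws $\zeta$ uniformly from $\mathbb F\setminus\{0,1\}$. It sends Alice the index $i$ and the curve $c$ of degree at most two with

$$c(0)=z_0,\qquad c(1)=z_1,\qquad c(\zeta)=a_i+v_i^B.$$

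She returns a polynomial $p$ of degree at most $2\Delta$, the honest answer being $P_i\circ c$. She wins exactly when $p(\zeta)=p_i^B(\theta_i^B+1)$ and the value of $P_j(z)$ computed from $p(0),p(1)$ equals $\alpha$.

**Step 4: Correctness.** Say that an *accident* occurs if an incorrect polynomial returned in a search round is correct at its secret parameter $\theta$. As $a_r$ is uniform, this parameter is independent of the player's view when answering. The probability that a given player causes an accident is thus at most $km\Delta/q$.

Suppose that the machine accepts and Alice is honest. Then $\alpha=P_j(z)$ throughout. If there is no accident and $i>0$, Bob's polynomial at the undisputed index $i$ is correct. Alice passes both final checks, so she wins with probability at least $9/10$.

Suppose that the machine rejects and Bob is honest. Then $\beta=P_j(z)\ne\alpha$ throughout. Alice can win only if $i>0$ and

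$$p\ne P_i\circ c,\qquad p(\zeta)=P_i(c(\zeta)).\tag{D.1}$$

Consider the modified experiment in which an index is called disputed exactly when Alice's polynomial is incorrect. It coincides with the real experiment until the first accident.

In the modified experiment, Bob's direction vectors play no part in the search. Conditionally on $i$, $z$, $a_i$ and Alice's view before the last round, the point $a_i+v_i^B$ is therefore uniform. Write

$$c(t)=(1-t)z_0+tz_1+t(t-1)w.$$

For every value of $\zeta$, the vector $w$ is uniform. Hence $\zeta$ is independent of Alice's view, including $c$, and (D.1) has probability at most $2\Delta/(q-2)$. In the real experiment, she wins with probability at most

$$\frac{km\Delta}{q}+\frac{2\Delta}{q-2}\le\frac1{10}.\qquad∎$$
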